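# Multivariate Monte Carlo approximation based on one-bit scattered data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Sun, Wu, and Zhou approximate a function in $W^l_\infty(\mathbb R^d)$ from its values at $N$ independent uniform sites in a bounded Lipschitz domain, with interior maximal mean squared error (M-MSE) $O(N^{-2l/(2l+d)})$. The optimal order $N^{-2l/d}$ is known to be attainable from exact real values. We attain it, up to the boundary, from one bit per site. Each bit depends only on the value at its own site and on a random dither known to the decoder. On the unit ball of $W^l_\infty$, one bit also gives the optimal M-MSE at every known noise level, for symmetric noise and with bits flipped independently with a known probability below $1/2$. For exact data from $W^l_p$ and the mean $L^q$-error, where $l/d>1/p-1/q$, we determine how many separately encoded bits per site the optimal order requires. One bit suffices unless $p=q<\infty$. In that case, order $\log N$ bits are necessary and sufficient, and one bit loses at most a factor $(\log N)^{l/d}$.

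**Key words.** Monte Carlo approximation, quasi-interpolation, scattered data, moment condition, one-bit quantization

**AMS subject classifications.** 41A25, 41A63, 65C05, 65D15, 94A29

## 1. Introduction

Scattered data are often collected by many simple devices that cannot consult one another and can store or transmit very little. An approximation scheme for such data should use few digits of each measurement. We show that in most cases a single binary digit gives the same order of accuracy as the exact value.

Let $d,l\ge1$ and $N\ge2$ be integers. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $X_1,\dots,X_N$ be independent and uniformly distributed in $\Omega$. Write $\|f\|_{l,p}$ for the norm of $W^l_p(\mathbb R^d)$. Gao, Sun, Wu, and Zhou [9] studied the quasi-interpolant
$$Q_{\Psi,h}f(x)=\frac{|\Omega|}{N}\sum_{j=1}^Nf(X_j)\Psi_h(x-X_j),$$
where $\Psi$ satisfies the moment condition of order $l>d/2$ and $h=N^{-1/(2l+d)}$. On an interior subdomain $V$, their main estimates are
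$$\sup_{x\in V}\mathbb E|f(x)-Q_{\Psi,h}f(x)|^2\le CN^{-\frac{2l}{2l+d}},\qquad \mathbb E\|f-Q_{\Psi,h}f\|^p_{L^p(V)}\le CN^{-\frac{pl}{2l+d}},\tag{1.1}$$
for $f\in W^l_\infty$ and for $f\in W^l_p$ with $1\le p\le2$, respectively.

The best possible orders are known. For $l>d/p$, Krieg, Novak, and Sonnleitner [13, Theorem 1] proved that the minimal mean $L^q(\Omega)$-error on the unit ball of $W_p^l$ has order $N^{-l/d+(1/p-1/q)_+}$, except that it is $(\log N/N)^{l/d}$ when $p=q=\infty$. Their method applies moving least squares to exact values, and their pointwise estimates also give the M-MSE order $N^{-2l/d}$. These orders cannot be improved, but we obtain them from much less information. Site $j$ reports only
$$B_j=\operatorname{sgn}\cos\Big(\frac\pi2\Big(\theta_j+\frac{f(X_j)}{\Delta_j}\Big)\Big).\tag{1.2}$$
The steps $\Delta_j$ are fixed in advance, and the independent uniform dithers $\theta_j$ are known to the decoder. We construct approximants $Q_Nf$ from the sites and such bits, and prove the following.

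(i) Let $\|f\|_{l,\infty}\le1$. The values may carry independent symmetric noise of variance at most $\sigma^2$, and each bit may be flipped independently with probability $\eta<1/2$, where $\sigma\ge0$ and $\eta$ are known. With one bit per site,
$$\sup_{x\in\Omega}\mathbb E|f(x)-Q_Nf(x)|^2\le C\min\Big\{1,\;N^{-\frac{2l}d}+\Big(\frac{\sigma^2}N\Big)^{\frac{2l}{2l+d}}\Big\}.\tag{1.3}$$
For Gaussian noise this order is optimal, even among methods that use unquantized data.

(ii) Let $1\le p,q\le\infty$ and $l/d>1/p-1/q$, and suppose there are no noise and no flips. With $b\ge1$ bits per site and $\Lambda=2+(\log N)/b$, the mean $L^q(\Omega)$-error for $f\in W^l_p$ is at most of order
$$\varrho_N(b)=\begin{cases}N^{-l/d+(1/p-1/q)_+},&p\ne q,\\ (\log N/N)^{l/d},&p=q=\infty,\\ (\Lambda/N)^{l/d},&p=q<\infty.\end{cases}\tag{1.4}$$

(iii) If $p=q<\infty$, every scheme that encodes each value separately in $b$ bits has error at least $c\,(\Lambda/(N\log\Lambda))^{l/d}$ on the unit ball. Hence the order $N^{-l/d}$ is attainable exactly when $b$ is at least of order $\log N$.

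Thus one bit per site improves both exponents in (1.1). The restrictions $l>d/2$ and $p\le2$ are removed, and the estimates hold on all of $\Omega$. Relative to [13], the new results are that one bit suffices outside the case $p=q<\infty$, and that the threshold in that case is $b\asymp\log N$. Unlike the schemes of [9, 13], ours is nonlinear.

Quasi-interpolation at random sites has been developed further in [8, 15]. Heinrich [10] treated $l\le d/p$ with specially designed random sites. DeVore, Nowak, Parhi, Petrova, and Siegel [7] obtained the dependence on $\sigma$ seen in (1.3) for $L^q$-errors and unquantized grid data. The closest one-bit result known to us is that of Wang and Ishwar [17]. They compare noisy values at random sites with random thresholds and obtain the integrated mean squared error $O(N^{-2l/(2l+1)})$ on univariate Sobolev classes. Sigma-delta quantization [6] passes a state from one sample to the next, which our setting excludes.

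Several ingredients come from earlier work. Periodic dithered quantizers, and their use with a hierarchy of steps, were studied by Boufounos [1, 2] for finite-dimensional signals. Cai and Wei [5] use related codes to estimate a Gaussian mean. Repeated Monte Carlo correction of a residual appears in Wasilkowski and Woźniakowski [18] and Krieg [12]. Linearly increasing repetition at coarse levels is familiar from phase estimation [11]. The entropy argument in Lemma 4.1 is in the spirit of round elimination in communication complexity [14].

Section 2 collects facts on local kernels and dithered bits. Section 3 constructs the scheme and proves (1.3) and (1.4). Section 4 contains the lower bounds.

## 2. Preliminaries

The letters $c,C$ denote positive constants that depend only on $d,l,p,q,\Omega$, and $\eta$, and may change between occurrences. For a random variable $Y$ we write $[Y]_r=(\mathbb E|Y|^r)^{1/r}$. If $l\le d/p$, we fix a Borel representative of $f$. Almost surely, this choice does not affect the data.

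### 2.1. Moment condition on dyadic cubes

For $k\ge0$, let $\mathcal D_k$ be the family of half-open dyadic cubes of side $2^{-k}$ that meet $\Omega$. For $I\in\mathcal D_k$, let $3I$ be the concentric cube of triple side, put $I^*=3I\cap\Omega$, and let $\langle g\rangle_I$ be the average of $g$ over $I^*$. Since $\Omega$ is Lipschitz,
$$c_12^{-kd}\le|I^*|\le3^d2^{-kd}.\tag{2.1}$$
Let $\mathcal P$ be the polynomials of degree less than $l$, and put $\|P\|_I=\sup_{3I}|P|$. If $J\in\mathcal D_{k+1}$ is a child of $I$, then $J^*\subset I^*$ and $\|P\|_J\le\|P\|_I$.

The multivariate Remez inequality [4] states that $\|P\|_I\le C(d,l,\delta)\sup_E|P|$ for $P\in\mathcal P$ whenever $E\subset3I$ and $|E|\ge\delta|3I|$. Taking $E=\{x\in I^*:|P(x)|\le2\langle|P|\rangle_I\}$ gives a constant $0<c_0\le1$ with
$$\langle|P|\rangle_I\ge c_0\|P\|_I,\qquad P\in\mathcal P.\tag{2.2}$$

Let $(p_\nu)$ be an orthonormal basis of $\mathcal P$ in $L^2(I^*)$, and set
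$$\Psi_I(x,y)=\sum_\nu p_\nu(x)p_\nu(y)\mathbf 1_{I^*}(y),\qquad \Pi_Ig(x)=\int_\Omega\Psi_I(x,y)g(y)\,dy.$$
The operator $\Pi_I$ reproduces $\mathcal P$, which is the moment condition of order $l$ for the kernel $\Psi_I$. By (2.1) and (2.2),
$$\|p_\nu\|_I\le C2^{kd/2},\qquad\|\Pi_Ig\|_I\le C\langle|g|\rangle_I.\tag{2.3}$$
For the target function $f$, put $\pi_I=\Pi_If$ and $e_I=\langle|f-\pi_I|\rangle_I$.

**Lemma 2.1.** *Let $I\in\mathcal D_k$, and let $J\in\mathcal D_{k+1}$ be a child of $I$. Then*
$$\|\pi_J-\pi_I\|_J+e_J\le Ce_I.\tag{2.4}$$
*If $s\in\{1,p,q\}$ and $l/d>1/p-1/s$, then*
$$\|f-\pi_I\|_{L^s(3I)}\le C2^{-k(l-d/p+d/s)}|f|_{W^l_p(3I)}.\tag{2.5}$$
*In particular, $e_I\le C2^{-k(l-d/p)}|f|_{W^l_p(3I)}$.*

*Proof.* We have $\pi_J-\pi_I=\Pi_J(f-\pi_I)$ and $\langle|f-\pi_I|\rangle_J\le Ce_I$, so (2.3) gives (2.4). The Bramble–Hilbert lemma [3, Chapter 4] and the Sobolev embedding on a cube give (2.5) with some $P\in\mathcal P$ in place of $\pi_I$. Now $f-\pi_I=(f-P)-\Pi_I(f-P)$, and $\Pi_I$ is uniformly bounded on $L^s(3I)$ by (2.1) and (2.3). ∎

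### 2.2. Dithered bits

Let $\chi(t)=\operatorname{sgn}\cos(\pi t/2)$, with $\operatorname{sgn}0=1$, and let $\theta$ be uniform on $[0,4]$. The function $\chi$ has period $4$ and changes sign at the odd integers. Therefore
$$\mathbb P\{\chi(\theta+s)\ne\chi(\theta+t)\}=\tfrac12\operatorname{dist}(s-t,4\mathbb Z),\tag{2.6}$$
and consequently
$$\mathbb E\,\chi(\theta+s)\chi(\theta+1+t)=S(s-t),\qquad S(t):=1-\operatorname{dist}(t-1,4\mathbb Z).\tag{2.7}$$
The function $S$ is odd, $1$-Lipschitz, and bounded by $1$, and $S(t)=t$ for $|t|\le1$.

The *bit of step $\Delta$* at site $j$ is
$$B_j^\Delta=\zeta_j\,\chi\big(\theta_j+(f(X_j)+\varepsilon_j)/\Delta\big).$$
The $\theta_j$ are uniform on $[0,4]$. The $\varepsilon_j$ have a common symmetric law with variance at most $\sigma^2$. The signs $\zeta_j$ equal $-1$ with probability $\eta<1/2$. All these variables and the sites are independent. The decoder knows the sites, the dithers, $\sigma$, and $\eta$, but not the law of the noise. We speak of *exact data* when $\sigma=\eta=0$.

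The lower bounds apply to the following much larger class of methods.

**Definition 2.1.** *In a $b$-bit scheme, site $j$ reports $\phi_j(f(X_j))$, where $\phi_j:\mathbb R\to\{1,\dots,2^b\}$. The maps $\phi_j$ may depend on all the sites and on auxiliary randomness, but not on $f$. The approximant is a function of the sites, the auxiliary randomness, and the reports. All maps are jointly measurable. We put*
$$\mathcal E_N(b)=\inf\ \sup_{\|f\|_{l,p}\le1}\mathbb E\|f-\hat f\|_{L^q(\Omega)},$$
*where $\hat f$ is the approximant and the infimum runs over all $b$-bit schemes.*

## 3. One-bit Monte Carlo quasi-interpolation scheme

Let $I\in\mathcal D_k$, and let $P\in\mathcal P$ be a current approximation to $f$ near $I$. Take a batch $\mathcal B$ of $n2^{kd}$ site indices, fixed in advance, whose bits of step $\Delta$ are available. Define
$$Q_{I,\Delta}P(x)=P(x)+\frac{\Delta}{1-2\eta}\,\frac{|\Omega|}{n2^{kd}}\sum_{j\in\mathcal B}B_j^\Delta\,\chi\Big(\theta_j+1+\frac{P(X_j)}\Delta\Big)\Psi_I(x,X_j).\tag{3.1}$$
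This adds to $P$ a Monte Carlo quasi-interpolant in which a product of two signs replaces the residual $(f-P)(X_j)/\Delta$. The polynomial $P$ is used only by the decoder.

**Lemma 3.1.** *Let $P$ be fixed, and put $a=\|\pi_I-P\|_I$ and $Z_\Delta=\Delta^{-1}\|Q_{I,\Delta}P-\mathbb EQ_{I,\Delta}P\|_I$. Then*
$$\mathbb P\{Z_\Delta>t\}\le Ce^{-cn\min(t,t^2)}\quad(t>0),\qquad[Z_\Delta]_r\le C\sqrt{r/n}\quad(1\le r\le n),\tag{3.2}$$
$$\|Q_{I,\Delta}P-P\|_I\le C\Delta+\Delta Z_\Delta.\tag{3.3}$$
*If $\Delta\ge2a$, then also*
$$\|\pi_I-Q_{I,\Delta}P\|_I\le C_1\big(e_I+(\sigma/\Delta)^2a\big)+\Delta Z_\Delta.\tag{3.4}$$

*Proof.* Expand $\Delta^{-1}(Q_{I,\Delta}P-P)$ in the polynomials $2^{-kd/2}p_\nu$, whose norms $\|\cdot\|_I$ are bounded by (2.3). Each coefficient is a sum of $n2^{kd}$ independent terms. Each term is bounded by $C/n$ and is nonzero with probability at most $C2^{-kd}$. The variance of the sum is thus at most $C/n$. Bernstein's inequality gives the tail bound in (3.2), and integration gives the moment bound.

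Put $S_\Delta(t)=\mathbb ES(t+\varepsilon_1/\Delta)$. By (2.7),
$$\mathbb EQ_{I,\Delta}P=P+\Delta\,\Pi_I\big[S_\Delta((f-P)/\Delta)\big].$$
Since $|S_\Delta|\le1$, (2.3) implies (3.3).

The function $S_\Delta$ is $1$-Lipschitz, and $S_\Delta(0)=0$ because the noise is symmetric. For $|t|\le1/2$, the quantity $S(t+z)-S(z)-t$ vanishes if $|z|\le1/2$, and is always at most $2|t|$ in modulus. Chebyshev's inequality therefore gives $|S_\Delta(t)-t|\le8(\sigma/\Delta)^2|t|$. If $\Delta\ge2a$, we obtain on $I^*$
$$\big|\Delta S_\Delta((f-P)/\Delta)-(\pi_I-P)\big|\le|f-\pi_I|+8(\sigma/\Delta)^2a.$$
As $\Pi_I$ reproduces $\pi_I-P$, (2.3) yields (3.4). ∎

Both of our schemes run through levels $k=0,\dots,K-1$ and use disjoint sets of sites at different levels. Start with $P_I=0$ for $I\in\mathcal D_0$. At level $k$, update each $P_I$, $I\in\mathcal D_k$, to a polynomial $P_I^+$, and set $P_J=P_I^+$ for the children $J$ of $I$. The output is
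$$Q_Nf=\sum_{I\in\mathcal D_K}P_I\mathbf 1_I.\tag{3.5}$$
We take the largest $K\ge0$ for which $N$ sites suffice. The choice $K=0$ uses no sites.

Let $\mathcal F_k$ be the $\sigma$-field generated by the data of the levels below $k$. For $I\in\mathcal D_k$, the polynomial $P_I$ is $\mathcal F_k$-measurable, so Lemma 3.1 applies conditionally on $\mathcal F_k$. We write $I_k=I_k(x)$ for the dyadic cube of side $2^{-k}$ containing $x$.

**Theorem 3.1.** *In the model of subsection 2.2, there is a scheme of the form (3.5), using one bit per site, that satisfies (1.3) for every $f$ with $\|f\|_{l,\infty}\le1$. The constant is independent of $N$ and $\sigma$.*

*Proof.* By (2.3) and Lemma 2.1, there is a constant $C_*$ such that
$$\|\pi_{I_0}\|_{I_0}\le C_*,\qquad C_1e_{I_k}+\|\pi_{I_{k+1}}-\pi_{I_k}\|_{I_{k+1}}\le C_*2^{-kl}.$$
Choose $A\ge2$ with $C_1A^{-2}\le2^{-l-2}$. With a constant $A'\ge1$ to be fixed below, set
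$$\rho_k=2^{l+1}C_*2^{-kl},\qquad\Delta_k=A(\rho_k+\sigma),\qquad n_k=\lceil A'(K-k)(1+\sigma^24^{kl})\rceil.$$
Level $k$ uses one batch of $n_k2^{kd}$ sites with step $\Delta_k$. We put $P_I^+=Q_{I,\Delta_k}P_I$ if $\|Q_{I,\Delta_k}P_I-P_I\|_I\le2\rho_k$, and $P_I^+=P_I$ otherwise.

Fix $x\in\Omega$ and let $a_k=\|\pi_{I_k}-P_{I_k}\|_{I_k}$, so that $a_0\le\rho_0$. Say that level $k$ *fails* if $\Delta_kZ_{\Delta_k}>\rho_{k+1}/4$ on the cube $I_k$. Suppose that $a_k\le\rho_k$ and that level $k$ does not fail. Then (3.4) gives
$$\|\pi_{I_k}-Q_{I_k,\Delta_k}P_{I_k}\|_{I_k}+\|\pi_{I_{k+1}}-\pi_{I_k}\|_{I_{k+1}}\le\Big(\frac12+\frac14+\frac14\Big)\rho_{k+1}.$$
The correction has norm at most $\rho_k+\rho_{k+1}$, so it is accepted, and $a_{k+1}\le\rho_{k+1}$.

Let $\tau$ be the first level that fails, with $\tau=K$ if none does. Then $a_\tau\le\rho_\tau$. By (2.5) and the acceptance rule,
$$|f(x)-Q_Nf(x)|\le|f(x)-\pi_{I_\tau}(x)|+\rho_\tau+\sum_{k\ge\tau}2\rho_k\le C2^{-\tau l}.$$
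For $k<K$, (3.2) gives
$$\mathbb P\{\tau=k\}\le C\exp\Big(-\frac{cn_k}{1+\sigma^24^{kl}}\Big)\le C2^{-(2l+1)(K-k)},$$
provided $A'$ is large enough. Summing over $k$, we obtain $\mathbb E|f(x)-Q_Nf(x)|^2\le C4^{-Kl}$.

The number of sites required is $\sum_{k<K}n_k2^{kd}\le C(2^{Kd}+\sigma^22^{K(2l+d)})$. Since $K+1$ levels require more than $N$ sites,
$$2^{-K}\le C\big(N^{-1/d}+(\sigma^2/N)^{1/(2l+d)}\big).$$
Together with $2^{-K}\le1$, this proves (1.3). ∎

For $p<\infty$, the size of the residual varies from cube to cube, so one step per level is no longer adequate. We record bits for a short list of steps and let the decoder choose among them. For the rest of this section the data are exact.

Let $I\in\mathcal D_k$ and $P\in\mathcal P$, and let $\mathcal L$ be a finite set of integer powers of two. Each $\Delta\in\mathcal L$ has a batch $\mathcal B_\Delta$ of $n2^{kd}$ sites. Batches of different steps may coincide. Count the bits that $P$ predicts wrongly:
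$$m_\Delta=\#\{j\in\mathcal B_\Delta:\ X_j\in I^*,\ B_j^\Delta\ne\chi(\theta_j+P(X_j)/\Delta)\}.$$
Put $\kappa=c_0c_1/(64|\Omega|)$, and note that $\kappa\le1$.

*Selection rule.* Let $\hat\Delta$ be the largest $\Delta\in\mathcal L$ with $m_\Delta\ge\kappa n$, and set $P^+=Q_{I,\hat\Delta}P$. If there is no such step, set $P^+=P$ and $\hat\Delta=Z_{\hat\Delta}=0$.

**Lemma 3.2.** *Let $r\ge1$ and $n\ge4r/\kappa$. Put $u=\|\pi_I-P\|_I+e_I$ and $a^+=\|\pi_I-P^+\|_I$. Then*
$$[a^+]_r\le Cu.\tag{3.6}$$
*If $\mathcal L$ contains a step $\Delta_*\in[2u,4u)$, then*
$$[a^+]_r\le C\big(e_I+u\sqrt{r/n}\big).\tag{3.7}$$
*The constants depend only on $d$, $l$, and $\Omega$.*

*Proof.* Write $a=\|\pi_I-P\|_I$. By (2.6), $m_\Delta$ is binomial with mean
$$\mathbb Em_\Delta=\frac{n2^{kd}}{2|\Omega|}\int_{I^*}\operatorname{dist}\Big(\frac{f-P}\Delta,4\mathbb Z\Big)\,dy\le\frac{Cnu}\Delta.\tag{3.8}$$
The Chernoff bound $\mathbb P\{m_\Delta\ge t\}\le(e\,\mathbb Em_\Delta/t)^t$, with $t=\kappa n\ge4r$, gives
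$$\mathbb P\{\hat\Delta=\Delta\}\le\min(1,C_2u/\Delta)^{4r}.$$
Summing two geometric series, we find
$$\sum_{\Delta\in\mathcal L}\Delta^r\,\mathbb P\{\hat\Delta=\Delta\}^{1/2}\le4(C_2u)^r.$$
By the Cauchy–Schwarz inequality, $\mathbb E(Z_\Delta^r\mathbf 1_{\{\hat\Delta=\Delta\}})\le[Z_\Delta]_{2r}^r\,\mathbb P\{\hat\Delta=\Delta\}^{1/2}$. Hence (3.2) yields
$$[\hat\Delta]_r\le Cu,\qquad[\hat\Delta Z_{\hat\Delta}]_r\le Cu\sqrt{r/n}.\tag{3.9}$$
No independence between different steps has been used. By (3.3),
$$a^+\le a+C\hat\Delta+\hat\Delta Z_{\hat\Delta},\tag{3.10}$$
and (3.6) follows.

If $e_I>c_0a/2$, then $u\le Ce_I$, and (3.6) implies (3.7). Assume therefore that $e_I\le c_0a/2$, so that $2a\le\Delta_*\le8a$. For $\Delta=\Delta_*$, the integrand in (3.8) is at least $(|\pi_I-P|-|f-\pi_I|)/\Delta_*$. By (2.1) and (2.2),
$$\mathbb Em_{\Delta_*}\ge\frac{nc_1}{2|\Omega|}\cdot\frac{c_0a/2}{8a}=2\kappa n.$$
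The lower Chernoff bound gives $\mathbb P\{\hat\Delta<\Delta_*\}\le e^{-\kappa n/4}$. We use (3.4) when $\hat\Delta\ge\Delta_*$ and (3.10) otherwise, and obtain
$$a^+\le C_1e_I+Cu\,\mathbf 1_{\{\hat\Delta<\Delta_*\}}+\hat\Delta Z_{\hat\Delta}.$$
Since $e^{-\kappa n/(4r)}\le C\sqrt{r/n}$, (3.7) follows from (3.9). ∎

**Theorem 3.2.** *Let $1\le p,q\le\infty$, $l/d>1/p-1/q$, and $b\ge1$, and let the data be exact. There is a $b$-bit scheme of the form (3.5) such that, for every $f\in W^l_p(\mathbb R^d)$,*
$$\mathbb E\|f-Q_Nf\|_{L^q(\Omega)}\le C(1+\|f\|_{l,p})^2\varrho_N(b),$$
*with $\varrho_N(b)$ as in (1.4). For $q<\infty$, the same bound holds for $(\mathbb E\|f-Q_Nf\|^q_{L^q(\Omega)})^{1/q}$.*

*Proof.* Put $F=1+\|f\|_{l,p}$ and $\beta=l-d(1/p-1/q)_+$. In Steps 1–4 we assume $q<\infty$.

*Step 1: the lists of steps.* Define
$$(\underline u_k,\overline u_k)=\begin{cases}(2^{-kl},\,2^{-kl}),&q<p,\\(2^{-kl},\,2^{-k(l-d/p)}),&q=p,\\(2^{-k(l-d/p)},\,2^{-k(l-d/p)}),&q>p.\end{cases}$$
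With a constant $A\ge2$ to be fixed below, let
$$G_k=[\,\underline u_kA^{-(K-k)},\ \overline u_kA^{K-k}\,].$$
Let $\mathcal L_k$ consist of the powers of two in $[2\min G_k,4\max G_k]$. At level $k$ we apply the selection rule with the list $\mathcal L_k$ and with $n=\lceil A'q\rceil$, where $A'\ge8/\kappa$ is another constant.

*Step 2: contraction.* Let $\Omega_K$ be the union of the cubes in $\mathcal D_K$. Its measure is bounded independently of $K$. Norms and integrals in $x$ are taken over $\Omega_K$. For $x\in\Omega_K$, put
$$e_k(x)=e_{I_k},\qquad u_k(x)=\|\pi_{I_k}-P_{I_k}\|_{I_k}+e_{I_k}.$$
By (2.3), Lemma 2.1, and the bounded overlap of the cubes $3I$,
$$u_0\le CF,\qquad\|e_k\|_p\le CF2^{-kl},\qquad\|e_k\|_\infty\le CF2^{-k(l-d/p)}.\tag{3.11}$$
By (2.4), $u_{k+1}\le\|\pi_{I_k}-P_{I_k}^+\|_{I_k}+Ce_k$. Apply Lemma 3.2 with $r=2q$, taking $A'$ large enough. For some $C_3\ge1$ we get
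$$\mathbb E(u_{k+1}^{2q}\mid\mathcal F_k)^{1/(2q)}\le C_3u_k\quad\text{always},\tag{3.12}$$
$$\mathbb E(u_{k+1}^{2q}\mid\mathcal F_k)^{1/(2q)}\le C_3e_k+2^{-l-1}u_k\quad\text{if }u_k\in G_k.\tag{3.13}$$
Both $A'$ and $C_3$ depend only on $d$, $l$, and $\Omega$.

Let $\tau(x)$ be the first $k<K$ with $u_k(x)\notin G_k$, and put $\tau(x)=K$ if there is none. The events $\{\tau=k\}$ and $\{\tau>k\}$ belong to $\mathcal F_k$. Set $v_k=u_k\mathbf 1_{\{\tau\ge k\}}$ and $g_k(x)=[v_k(x)]_{2q}$. Then (3.13) gives
$$g_{k+1}\le C_3e_k+2^{-l-1}g_k.$$
Iterating and using (3.11), we obtain $\|g_k\|_p\le CF2^{-kl}$ and $\|g_k\|_\infty\le CF2^{-k(l-d/p)}$. Hence, for $0\le s\le2q$,
$$\int\mathbb Ev_k^s\,dx\le C(CF)^s\begin{cases}2^{-kls},&s\le p,\\2^{-kd}\,2^{-k(l-d/p)s},&s\ge p.\end{cases}\tag{3.14}$$

*Step 3: residuals outside the lists.* On $\{v_k>\max G_k\}$ we use $v_k^q\le v_k^s(\max G_k)^{q-s}$, with $s=\min(p,2q)$ if $q<p$ and $s=2q$ otherwise. On $\{v_k<\min G_k\}$ we use $v_k^q\le v_k^s(\min G_k)^{q-s}$, with $s=0$ if $q\le p$ and $s=p$ otherwise. In each case (3.14) yields
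$$\Big(\int\mathbb E\big(u_k^q\mathbf 1_{\{\tau=k\}}\big)dx\Big)^{1/q}\le CF^2\,2^{-k\beta}A^{-\gamma(K-k)},\qquad k<K.\tag{3.15}$$
Here $\gamma=\min(1,|1-p/q|)$ if $p\ne q$, and $\gamma=1$ if $p=q$. For $k=K$, (3.15) follows from (3.14) with $s=q$.

By (3.12) and Jensen's inequality, $\mathbb E(u_K^q\mid\mathcal F_k)\le C_3^{q(K-k)}u_k^q$. Choose $A$ so that $A^\gamma\ge2^{l+1}C_3$. Splitting according to the value of $\tau$ and using $\beta\le l$, we get
$$\big(\mathbb E\|u_K\|_q^q\big)^{1/q}\le CF^2\sum_{k=0}^K2^{-k\beta}(C_3A^{-\gamma})^{K-k}\le CF^22^{-K\beta}.\tag{3.16}$$
Moreover,
$$|f(x)-Q_Nf(x)|\le|f(x)-\pi_{I_K(x)}(x)|+u_K(x).\tag{3.17}$$
Summing (2.5) over $\mathcal D_K$ with $s=\max(p,q)$ shows that the first term on the right has $L^q$-norm at most $CF2^{-K\beta}$. Thus the error is at most $CF^22^{-K\beta}$.

*Step 4: the number of sites.* Up to $b$ steps of one level can share a batch, so the scheme needs
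$$\sum_{k<K}n2^{kd}\lceil\#\mathcal L_k/b\rceil$$
sites. If $p\ne q$, then $\#\mathcal L_k\le C(K-k)$, and the sum is at most $Cn2^{Kd}$, even for $b=1$. The maximality of $K$ gives $2^{-Kd}\le C/N$.

If $p=q$, then $\#\mathcal L_k\le CK$, and the sum is at most $Cn2^{Kd}(1+K/b)$. Since $K\le C\log N$, maximality gives $2^{-Kd}\le C\Lambda/N$. This proves the theorem for $q<\infty$.

*Step 5: the case $q=\infty$.* Now $l>d/p$, and the first term in (3.17) is uniformly at most $CF2^{-K(l-d/p)}$. Since $u_K$ is constant on the cubes of $\mathcal D_K$, we have $\|u_K\|_\infty\le2^{Kd/q_0}\|u_K\|_{q_0}$ for every finite $q_0\ge1$.

If $p<\infty$, run the scheme for the exponent $q_0=2p$. Then (3.16) gives $\mathbb E\|u_K\|_\infty\le CF^22^{-K(l-d/p)}$, and $2^{-Kd}\le C/N$.

If $p=\infty$, run the $K$-level scheme for $q_0=K+1$. In this case $\gamma=1$, and neither $A$, $A'$, nor the constants in (3.11)–(3.16) depend on $q_0$. Thus $\mathbb E\|u_K\|_\infty\le CF^22^{-Kl}$. The scheme needs at most $C(K+1)2^{Kd}$ sites, so $2^{-Kd}\le C\log N/N$. ∎

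*Remark 3.1.* The scheme of Theorem 3.2 needs no bound on the norm of $f$. For $p=\infty$ and $q=2$, Steps 2 and 3 hold at each $x$ without integration. For exact data, this one-bit scheme therefore has M-MSE at most $C(1+\|f\|_{l,\infty})^4N^{-2l/d}$ for every $f\in W^l_\infty$.

*Remark 3.2.* The kernels $\Psi_I$ do not depend on the data, and each bit is used in at most $3^d$ cubes. Once the kernels are tabulated, the decoder of Theorem 3.2 performs a bounded number of operations per bit and solves no linear system.

## 4. Optimality and the number of bits

Fix a cube $\Omega_*\subset\Omega$ of side at most $1$, and divide it into $M$ congruent cubical cells $I$ of side $h\asymp M^{-1/d}$. Let $\psi_I$ be a smooth function supported inside $I$, with $0\le\psi_I\le1$ and with derivatives of order at most $l$ bounded by $Ch^{-l}$. We require $\psi_I=1$ on the *core* of $I$, the concentric cube of side $h/2$.

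We first record the standard lower bounds.

**Proposition 4.1.** *For methods that use the unquantized values $f(X_j)$, the mean $L^q(\Omega)$-error on the unit ball of $W^l_p$ is at least $cN^{-l/d+(1/p-1/q)_+}$. It is at least $c(\log N/N)^{l/d}$ if $p=q=\infty$. For unquantized values with Gaussian noise of variance $\sigma^2\ge0$, the M-MSE on the unit ball of $W^l_\infty$ is at least a constant multiple of the right-hand side of (1.3).*

*Proof.* Take $2N\le M\le CN$. For $q\le p$, let $f=ch^l\sum_I\pm\psi_I$ with independent random signs. At least half of the cells contain no site, and their signs are independent of the data. The mean $L^1$-error, and hence the mean $L^q$-error, is therefore at least $ch^l$.

For $q>p$, use $f=\pm ch^{l-d/p}\psi_I$ for one cell, which is empty with probability at least $1/2$. With $p=\infty$, the same pair gives the M-MSE bound $cN^{-2l/d}$ at the center of $I$. The logarithmic bound is part of [13, Theorem 1].

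Finally, let $\sigma>0$ and take $h\asymp\min\{1,(\sigma^2/N)^{1/(2l+d)}\}$. For small $c$, the data laws under $\pm ch^l\psi_I$ have Kullback–Leibler divergence at most $1/2$. The two-point bound [16, Chapter 2] gives M-MSE at least $ch^{2l}$. ∎

The next lemma says that a $b$-bit encoder can respond to perturbations at only about $b$ well-separated amplitudes. For laws on a finite set, put $H^2(\mu,\nu)=\sum_z(\sqrt{\mu(z)}-\sqrt{\nu(z)})^2$. We use the following standard facts [16, section 2.4]. The distance $H$ is a metric. Its square is convex, subadditive over product measures, and at most the Kullback–Leibler divergence. Total variation satisfies $H^2/2\le\mathrm{TV}\le H$.

For an integer $R\ge2$ and $i\ge0$, put
$$T=R^{2l+2},\qquad a_i=T^{-i}/R,\qquad s_i=RT^{-i-1}=R^{-2l}a_i.$$

**Lemma 4.1.** *Let $\phi:\mathbb R\to\{1,\dots,2^b\}$ be measurable, and let $U,V$ be independent and uniform on $[0,1)$. Denote the law of $\phi(y+s_iV)$ by $\mu_{i,y}$. There are numbers $w_i\ge0$ with $\sum_{i\ge0}w_i\le b$ such that*
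$$\mathbb EH^2(\mu_{i,U},\mu_{i,U+t})\le8w_i+64/R,\qquad0\le t\le a_i.$$

*Proof.* The intervals $[mT^{-i},(m+1)T^{-i})$, $m\in\mathbb Z$, form generation $i$ of a nested sequence of partitions. Let $\lambda_{i,y}$ be the law of $\phi$ at a uniform point of the interval of generation $i$ containing $y$. Put
$$w_i=\int_0^1H^2(\lambda_{i+1,y},\lambda_{i,y})\,dy.$$
Let $\mathcal H_i\in[0,b\log2]$ be the average Shannon entropy of $\lambda_{i,y}$ over $y\in[0,1)$. The average divergence of $\lambda_{i+1,y}$ from $\lambda_{i,y}$ equals $\mathcal H_i-\mathcal H_{i+1}$. Hence $w_i\le\mathcal H_i-\mathcal H_{i+1}$ and $\sum_iw_i\le b$.

Let $\tilde\mu_{i,y}=\mathbb E\lambda_{i+1,y+s_iV}$. Intervals of generation $i+1$ contained in $[y,y+s_i]$ contribute equally to $\mu_{i,y}$ and $\tilde\mu_{i,y}$. The two end intervals carry mass at most $2/R$. Thus $H^2(\mu_{i,y},\tilde\mu_{i,y})\le4/R$.

The variable $Y=U+t+s_iV$ has density at most $1$. Except with probability at most $(a_i+s_i)T^i\le2/R$, it lies in the same interval of generation $i$ as $U$, and hence in $[0,1)$. By convexity and $H^2\le2$,
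$$\mathbb EH^2(\tilde\mu_{i,U+t},\lambda_{i,U})\le\mathbb EH^2(\lambda_{i+1,Y},\lambda_{i,U})\le w_i+4/R.$$
The triangle inequality gives $\mathbb EH^2(\mu_{i,U+t},\lambda_{i,U})\le2w_i+16/R$. Apply this for $t$ and for $0$, and use the triangle inequality again. ∎

**Theorem 4.1.** *Let $1\le p=q<\infty$ and $\Lambda=2+(\log N)/b$. Then, for all $N\ge2$ and $b\ge1$,*
$$\mathcal E_N(b)\ge c\Big(\frac{\Lambda}{N\log\Lambda}\Big)^{l/d}.$$

*Proof.* We choose, in this order, a large integer $A$, a small $\delta>0$, and a large $\Lambda_0$. For $\Lambda\le\Lambda_0$ the claim follows from Proposition 4.1. Assume that $\Lambda>\Lambda_0$, which also forces $N$ to be large. Put
$$n=\lfloor\delta\Lambda/\log\Lambda\rfloor\ge2,\qquad R=An^2,$$
and choose the number of cells so that $N/n\le M\le CN/n$. It suffices to prove $\mathcal E_N(b)\ge ch^l$.

*Step 1: regular cells.* Divide each cell into $R^d$ congruent subcubes $J$. The *plateau* of $J$ is the concentric cube whose side is $1-1/R$ times that of $J$. Let $\varphi_J$ be smooth, supported inside $J$, and equal to $1$ on the plateau, with $0\le\varphi_J\le1$ and with derivatives of order at most $l$ bounded by $C(R^2/h)^l$.

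Call a cell *regular* if its sites lie on the plateaus of distinct subcubes. In a given cell, the expected number of sites is at most $n$, and the expected number of pairs of sites is at most $n^2$. Therefore
$$\mathbb P\{I\text{ is not regular}\}\le n^2/R^d+dn/R\le(1+d)/A.\tag{4.1}$$

*Step 2: a random target function.* Let $\mathcal I=\{i\ge0:h^l\le a_i\le h^lM^{1/p}\}$ and $L=\#\mathcal I$. Since $n\le\log N$, for large $N$ we have $\min(a_0,h^lM^{1/p})\ge N^ch^l$. Also $\log T\le C_A\log\Lambda$. It follows that $L\ge c_A\log N/\log\Lambda$. As $\Lambda\le2(\log N)/b$,
$$nb/L\le2\delta/c_A,\tag{4.2}$$
where $c_A$ does not depend on $\delta$.

Choose $i$ uniformly from $\mathcal I$. Then choose a uniformly random set $\mathcal A$ of
$$M_i=\lfloor M(h^l/a_i)^p\rfloor\in[1,M]$$
cells. Let $U$ and the $V_J$ be uniform on $[0,1)$, and let the $\xi_I$ be uniform on $\{0,1\}$, all independent. These choices are independent of the sites and of the randomness of the scheme. Fix $\psi_0\in C_c^\infty(\mathbb R^d)$ equal to $1$ on $\Omega$, and set
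$$f=U\psi_0+\sum_{I\in\mathcal A}\Big(a_i\xi_I\psi_I+s_i\sum_{J\subset I}V_J\varphi_J\Big).$$
Since $s_iR^{2l}=a_i$,
$$\|f\|_{l,p}\le C+C(M_ih^d)^{1/p}a_ih^{-l}\le C_0.$$
Rescaling the arguments of the encoders and the output shows that the minimal error on the ball of radius $C_0$ is $C_0\mathcal E_N(b)$. It is therefore enough to bound from below the mean error of an arbitrary $b$-bit scheme $\hat f$ for this random $f$.

*Step 3: reduction to tests.* For $I\in\mathcal A$, put $\hat\xi_I=1$ if the average of $\hat f-U$ over the core of $I$ is at least $a_i/2$, and $\hat\xi_I=0$ otherwise. Because $s_i\le a_i/4$, a wrong decision implies that the average of $|\hat f-f|$ over the core is at least $a_i/4$. Let $\Phi\in[0,1]$ be the fraction of wrong decisions. Then
$$\|f-\hat f\|_{L^p(\Omega)}\ge\big(\Phi M_i(h/2)^d\big)^{1/p}a_i/4\ge ch^l\Phi,\tag{4.3}$$
and
$$\mathbb E\Phi=\frac1{LM}\sum_{i\in\mathcal I}\sum_I\mathbb P\{\hat\xi_I\ne\xi_I\mid i,\ I\in\mathcal A\}.$$

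Fix a cell $I$. Condition on the sites, the randomness of the scheme, $i$, a set $\mathcal A$ containing $I$, the offset $U$, and all variables attached to other cells. This fixes the encoders and all reports from outside $I$.

If $I$ is regular, then given $\xi_I$ the reports from $I$ are independent, because they involve distinct variables $V_J$. Report $j$ has law $\mu^j_{i,U+a_i\xi_I\psi_I(X_j)}$, in the notation of Lemma 4.1 for the encoder $\phi_j$. The conditional probability of a wrong decision is thus at least $(1-D)/2$, where
$$D^2=\sum_{j:X_j\in I}H^2\big(\mu^j_{i,U},\,\mu^j_{i,U+a_i\psi_I(X_j)}\big).$$
The encoders do not depend on $i$ or $U$. Average over $U$ using Lemma 4.1, then over $i$, and then over the sites and the randomness of the scheme. This gives
$$\mathbb ED^2\le n\,(8b/L+64/R).$$
By (4.1) and (4.2),
$$\mathbb E\Phi\ge\frac12\Big(1-\frac{1+d}A-\Big(\frac{16\delta}{c_A}+\frac{64}A\Big)^{1/2}\Big)\ge\frac14$$
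for large $A$ and small $\delta$. Now (4.3) completes the proof. ∎

Theorem 3.2, Proposition 4.1, and Theorem 4.1 together give the following.

**Corollary 4.1.** *Let $1\le p,q\le\infty$ and $l/d>1/p-1/q$, and let the data be exact.*

1. *If $p\ne q$ or $p=q=\infty$, then $\mathcal E_N(1)\asymp\varrho_N(1)$. This is also the optimal order for unquantized values at the same random sites.*
2. *If $p=q<\infty$, the optimal order for unquantized values is $N^{-l/d}$. For a sequence of positive integers $b_N$, we have $\mathcal E_N(b_N)=O(N^{-l/d})$ if and only if $\liminf_{N\to\infty}b_N/\log N>0$.*

## 5. Conclusions and discussion

Monte Carlo quasi-interpolation, applied level by level to dithered bits, attains the optimal M-MSE from one bit per random site. For exact data it also attains the optimal mean $L^q$-error on $W^l_p$ throughout the range $l/d>1/p-1/q$, except when $p=q<\infty$. The exception arises because order $\log N$ different amplitudes then contribute equally to the worst-case error, and separate encoders must serve them all.

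Some questions remain open. For $p=q<\infty$ the threshold $b\asymp\log N$ is sharp, but below it our upper and lower bounds differ by the factor $(\log\Lambda)^{l/d}$, which is of order $(\log\log N)^{l/d}$ for one bit. Noise and flipped bits are treated only for $W^l_\infty$, with known $\sigma$ and $\eta$. We have not optimized the constants or tested the scheme numerically.
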